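# A short proof of the local convergence theorem for Newton-like-iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**: Wu (2010) gave a radius and a linear rate of convergence for Newton-like-iterative methods near a nonsingular zero. The assumptions are an affine invariant Lipschitz condition, two bounds on the approximate Jacobian, and a relative error bound for the inner iteration. Wu's proof rests on a quoted theorem for inexact Newton-like methods. We give a short, self-contained proof with the same radius and rate. After the equation is scaled by the inverse of the current approximate Jacobian, the Lipschitz constant of its derivative satisfies a linear inequality that bounds it. One estimate for a mean Jacobian then controls both the outer and the inner error. The argument never inverts the Jacobian at an iterate, and it also covers Wu's centre-Lipschitz variant.

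**Key words**: nonlinear equations; Newton-like-iterative methods; inexact Newton-like methods; local convergence; affine invariance

## 1 Introduction

Consider the nonlinear system

$$f(x)=0,\qquad f:D\subseteq R^N\to R^N. \tag{1}$$

A Newton-like method chooses a nonsingular approximation $A_k$ to $f'(x_k)$ and sets

$$x_{k+1}=x_k+s_k,\qquad k=0,1,\dots, \tag{2}$$

with the step taken from the linear system

$$A_ks=-f(x_k). \tag{3}$$

In a Newton-like-iterative method, Eq. (3) is solved only approximately, by finitely many steps of a splitting iteration. More generally, we call (2) an *inexact Newton-like method with tolerance $\nu$* if

$$\|s_k+A_k^{-1}f(x_k)\|\le \nu\,\|A_k^{-1}f(x_k)\|,\qquad k=0,1,\dots. \tag{4}$$

Ypma [1] analysed Newton-like-iterative methods through the inexact Newton methods of Dembo, Eisenstat and Steihaug [2]. Wu [3] obtained a simpler condition on the inner iteration from the theory of inexact Newton-like methods, developed by Morini [4] and by Chen and Li [5]. The main result, Theorem 4.1 of Ref. [3], is proved there by checking (4) and quoting a convergence theorem attributed to Ref. [5]. The analytic work lies in that quoted theorem. Versions under majorant conditions were given by Ferreira and Gonçalves [6], Argyros and George [7], and Gonçalves and Oliveira [8].

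We compare our argument with the complete proofs in Ref. [6, Lemmas 10–13] and Ref. [8, Lemmas 5 and 7], which use a somewhat different residual test. Even in the unconstrained Lipschitz case, where their work on majorant functions can be dropped, these proofs have four stages:

1. Banach's lemma shows that $f'(x_k)$ is invertible and bounds $f'(x_k)^{-1}f'(x^*)$, where $x^*$ is the solution.
2. The linearization error is estimated.
3. The length of the exact Newton step is estimated.
4. The new error is split into three terms. Two of them are factored through $f'(x_k)^{-1}$ so that the preceding bounds apply.

The exact Newton step plays no part in the method, and this paper removes it from the proof. We work with $g=A_k^{-1}f$. The hypotheses give a Lipschitz constant $L$ for $g'$ that satisfies an inequality $L\le a+bL$ with $b<1$. What remains is to compare $g'(x_k)$ with the mean of $g'$ over a segment. No perturbation lemma, inverse of $f'(x_k)$ or separate estimate of the step length is needed.

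The theorems are known, and the contribution is the shorter proof. Its individual tools are classical. Mean Jacobians and the error recursion of a splitting can be found in Ref. [9]. Measuring Lipschitz constants after scaling belongs to the affine invariant theory of Deuflhard and Heindl [10] and to Bock's local contraction theorem [11], where a bound on the scaled constant is a hypothesis. Ferreira and Svaiter [12] use a scaling to simplify the proof of Kantorovich's theorem. Absorbing a term $bL$ into the left side is the device that also gives the norm bound in Banach's lemma; here it is applied directly to the constant we need.

Section 2 proves convergence under condition (4). Section 3 computes the error of the inner iteration, and Section 4 combines the two. Theorems carry the same numbers as in Ref. [3], and no result of that paper is assumed.

Throughout, $\|\cdot\|$ is an arbitrary norm on $R^N$ or the operator norm it induces, $I$ is the identity, and $S(x^*,r)=\{x:\|x-x^*\|<r\}$.

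## 2 Inexact Newton-like methods

The following *standing assumptions* apply to every theorem.

- The constants satisfy $\lambda>0$, $0<r<1/\lambda$ and $0\le\nu<1$.
- The map $f$ is continuously differentiable on $S(x^*,r)\subseteq D$, $f(x^*)=0$, and $f'(x^*)$ is invertible.
- An invertible matrix $A(x)$ is given for each $x\in S(x^*,r)$, and $A_k=A(x_k)$.

Conditions on the $k$-th step are imposed whenever $x_k\in S(x^*,r)$. The proofs show that this holds for all $k$.

The first theorem is the one quoted without proof in Ref. [3].

**Theorem 2.1** Under the standing assumptions, suppose that for all $x,y\in S(x^*,r)$,

$$\|f'(x^*)^{-1}(f'(y)-f'(x))\|\le\lambda\|y-x\|, \tag{5}$$

$$\|A(x)^{-1}f'(x)\|\le\omega_1,\qquad \|A(x)^{-1}f'(x)-I\|\le\omega_2, \tag{6}$$

and that

$$\frac{(1+\nu)\lambda\omega_1r}{2(1-\lambda r)}+\omega_2+\nu\omega_1\le1. \tag{7}$$

Let $\rho=\|x_0-x^*\|<r$. Then every sequence satisfying (2) and (4) stays in $S(x^*,r)$ and converges to $x^*$, with

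$$\|x_{k+1}-x^*\|\le q\|x_k-x^*\|,\qquad q=\frac{(1+\nu)\lambda\omega_1\rho}{2(1-\lambda\rho)}+\omega_2+\nu\omega_1<1. \tag{8}$$

**Proof** Eq. (6) at $x^*$ gives $\omega_1>0$, so $q<1$ follows from $\rho<r$ and (7). By induction, it suffices to prove (8) when $e=x_k-x^*$ satisfies $\|e\|\le\rho$.

Put $g=A_k^{-1}f$ and $L=\lambda\|g'(x^*)\|$. Since $A_k^{-1}=g'(x^*)f'(x^*)^{-1}$, Eq. (5) shows that $g'$ is $L$-Lipschitz. Hence

$$L\le\lambda\big(\|g'(x_k)\|+L\rho\big)\le\lambda\omega_1+\lambda\rho L,\qquad\text{so}\qquad L\le\frac{\lambda\omega_1}{1-\lambda\rho}. \tag{9}$$

The mean Jacobian $G=\int_0^1g'(x^*+te)\,dt$ satisfies $g(x_k)=Ge$ and

$$\|G-g'(x_k)\|\le\int_0^1L(1-t)\rho\,dt=\frac{L\rho}{2}. \tag{10}$$

Condition (4) reads $\|s_k+Ge\|\le\nu\|Ge\|$. Therefore, by (6), (10) and (9),

$$\|e+s_k\|\le\|(I-G)e\|+\nu\|Ge\|\le\Big[\omega_2+\frac{L\rho}{2}+\nu\Big(\omega_1+\frac{L\rho}{2}\Big)\Big]\|e\|\le q\|e\|. \tag{11}$$

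Since $e+s_k=x_{k+1}-x^*$, this is (8). ∎

Comparing $G$ with $g'$ at the other end of the segment gives Wu's centre-Lipschitz variant. In this case the argument is a condensed form of the one in Ref. [3].

**Theorem 2.2** Under the standing assumptions, suppose that for all $x\in S(x^*,r)$,

$$\|f'(x^*)^{-1}f'(x)-I\|\le\lambda\|x-x^*\|, \tag{12}$$

$$\|A(x)^{-1}f'(x^*)\|\le\omega_1,\qquad \|A(x)^{-1}f'(x^*)-I\|\le\omega_2, \tag{13}$$

and that

$$\frac{(1+\nu)\lambda\omega_1r}{2}+\omega_2+\nu\omega_1\le1. \tag{14}$$

Let $\rho=\|x_0-x^*\|<r$. Then every sequence satisfying (2) and (4) stays in $S(x^*,r)$ and converges to $x^*$, with

$$\|x_{k+1}-x^*\|\le q\|x_k-x^*\|,\qquad q=\frac{(1+\nu)\lambda\omega_1\rho}{2}+\omega_2+\nu\omega_1<1. \tag{15}$$

**Proof** As before, $\omega_1>0$ and $q<1$. Define $e$, $g$, $L$ and $G$ as above, with $\|e\|\le\rho$. Eq. (13) gives $L\le\lambda\omega_1$ directly. Eq. (12) gives $\|g'(x^*+te)-g'(x^*)\|\le Lt\rho$ for $0\le t\le1$, so $\|G-g'(x^*)\|\le L\rho/2$. With (13) in place of (6), the chain (11) holds for the present $q$, and induction finishes the proof. ∎

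**Remark** Ref. [3] also assumes that $x^*$ is the only zero of $f$ in $S(x^*,r)$. This follows from the other hypotheses. If $x_0$ is a zero in the ball, the constant sequence $x_k=x_0$ satisfies (4), so $x_0=x^*$.

## 3 Newton-like-iterative methods

Write $A_k=B_k-C_k$ with $B_k$ nonsingular, and let $H_k=B_k^{-1}C_k$. Given a vector $s_k^0$ and a positive integer $M_k$, the Newton-like-iterative method computes

$$B_ks_k^{j+1}=C_ks_k^j-f(x_k)\quad(0\le j<M_k),\qquad x_{k+1}=x_k+s_k^{M_k}. \tag{16}$$

The vector $p_k=A_k^{-1}f(x_k)$ satisfies $B_kp_k=C_kp_k+f(x_k)$. Adding this to the first equation in (16) gives $s_k^{j+1}+p_k=H_k(s_k^j+p_k)$. Thus

$$s_k^{M_k}+p_k=H_k^{M_k}(s_k^0+p_k). \tag{17}$$

## 4 Convergence theorems and corollaries

We can now prove the main theorem of Ref. [3].

**Theorem 4.1** Let the standing assumptions and Eqs. (5)–(7) hold. Suppose that the inner iterations satisfy

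$$\|H_k^{M_k}\|\,\|A_k^{-1}f(x_k)+s_k^0\|\le\nu_k\|A_k^{-1}f(x_k)\|,\qquad \nu_k\le\nu<1. \tag{18}$$

Then, for every $x_0\in S(x^*,r)$, the iterates (16) stay in $S(x^*,r)$ and converge to $x^*$. For all $k\ge0$ they satisfy $\|x_{k+1}-x^*\|\le q\|x_k-x^*\|$, where

$$q=\frac{(1+\nu)\lambda\omega_1\|x_0-x^*\|}{2(1-\lambda\|x_0-x^*\|)}+\omega_2+\nu\omega_1<1.$$

**Proof** By (17) and (18), the step $s_k=s_k^{M_k}$ satisfies (4). Theorem 2.1, proved above, gives the conclusion. ∎

Condition (18) is condition (14) of Ref. [3] with the denominator cleared, so it also makes sense when $f(x_k)=0$.

**Theorem 4.2** Let the standing assumptions and Eqs. (12)–(14) and (18) hold. Then, for every $x_0\in S(x^*,r)$, the iterates (16) stay in $S(x^*,r)$, converge to $x^*$ and satisfy (15).

**Proof** Again (17) and (18) give (4), and Theorem 2.2 applies. ∎

In Ref. [3], the superlinear rate in the next statement is taken from the theory of inexact Newton methods. Here it is read off from (11).

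**Corollary 4.3** Let the standing assumptions and Eqs. (5)–(7) hold. Suppose that $s_k^0=0$ and $\|H_k^{M_k}\|\le\nu$ for all $k$. Then the conclusions of Theorem 4.1 hold. The convergence is Q-superlinear if, moreover, $A_k=f'(x_k)$ and $\|H_k\|\le\eta<1$ for all $k$, and $M_k\to\infty$.

**Proof** Eq. (18) holds with $\nu_k=\nu$, which gives the first claim. The estimates (9)–(11) use (4) and (6) only at the current iterate. Under the additional assumptions we may therefore apply them at step $k$ with $\omega_1=1$, $\omega_2=0$, tolerance $\eta^{M_k}$, and $\rho_k=\|x_k-x^*\|$ in place of $\rho$. This gives

$$\rho_{k+1}\le\Big[\eta^{M_k}+\frac{(1+\eta^{M_k})\lambda\rho_k}{2(1-\lambda\rho_k)}\Big]\rho_k,$$

and the bracket tends to zero. ∎

**Remark** When $\omega_1=1+\omega_2$ and $\omega_2+\nu\omega_1<1$, neither the factor $q$ nor the radius in Theorem 4.1 can be improved. To see this, take the standard scalar example $f(x)=x-\lambda x|x|/2$ with $x^*=0$ (compare Ref. [6, Remark 2]), and choose

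$$A(x)=f'(x)/\omega_1,\qquad B_k=A_k/(1+\nu),\qquad M_k=1,\qquad s_k^0=0.$$

Then $H_k=-\nu$, and (5), (6) and (18) hold. For $\rho=|x_0|<1/\lambda$,

$$x_1=x_0-(1+\nu)\omega_1\Big(1+\frac{\lambda\rho}{2(1-\lambda\rho)}\Big)x_0=-qx_0,$$

with $q$ given by the formula in (8). If $r$ gives equality in (7) and $|x_0|=r$, then $q=1$ and the iterates alternate between $x_0$ and $-x_0$.
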